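# A Converse to the XOR Bound for Augmented Naive Bayes in Nominal Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

An Augmented Naive Bayes with at most $k-1$ parents per attribute cannot represent a function containing a $(k+1)$-XOR. We prove an approximate converse, in which each variable of an XOR may control a group of attributes. Under every product distribution, a monotone function with no such $(k+1)$-XOR is within error $\varepsilon$ of a weighted vote of $R$ polynomial threshold functions of degree $k$. Each voter is an Augmented Naive Bayes with $k-1$ parents on copies of the attributes. The number $R$ depends only on $k$ and $\varepsilon$, and the degree is optimal. For non-monotone functions, the only further obstruction is containing symmetric functions that alternate rapidly. This gives a converse to Minsky–Papert symmetrization, and a sample bound whose exponent is the XOR order.

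## 1. Introduction

A classifier assigns a label $\pm1$ to an example $x=(x_1,\dots,x_n)$, where the attribute $x_i$ takes values in a finite set $A_i$. In an Augmented Naive Bayes (ANB), the class node points to every attribute and the attributes form a directed acyclic graph. The predicted label is the sign of

$$\log\frac{p(+)}{p(-)}+\sum_{i=1}^n\log\frac{p(x_i\mid pa_i,+)}{p(x_i\mid pa_i,-)}.\tag{1}$$

We take these probabilities to be positive, set $\operatorname{sign}(0)=1$, and do not count the class node among the parents. Naive Bayes is the case with no parents.

Zhang and Ling (2001) proposed measuring the difficulty of a target by the largest XOR it contains. They conjectured that $k-1$ parents never suffice for a $(k+1)$-XOR, and later proved it (Ling & Zhang, 2002). Varando et al. (2018) extended this to Markov networks. Jaeger (2003) and Varando et al. (2015) described the decision functions of such classifiers by polynomials.

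Zhang and Ling also asked for a lower bound on what these classifiers can do, and for a treatment of noise. So does the *absence* of XORs force a function to have a simple classifier? An exact converse is impossible, since even linear threshold functions have no finite characterization by forbidden patterns (Hellerstein, 2001).

We prove an approximate converse. Suppose that $f$ contains no $(k+1)$-XOR on groups of attributes. Suppose also that $f$ is monotone, or that it contains no large, rapidly alternating symmetric function. Then, under any product distribution, $f$ is close to a vote of boundedly many classifiers of degree $k$ (Theorem 4). The bound depends neither on the number of attributes nor on the number of their values. In particular, **every function with no grouped 2-XOR is close to a bounded vote of ordinary Naive Bayes classifiers.**

The closest earlier theorem is due to Chernikov and Towsner (2020). They approximate a relation of bounded $\mathrm{VC}_k$-dimension by boundedly many $k$-ary cylinder sets, with a bound that depends on the number of coordinates. That dependence is unavoidable for cylinder sets, as majority shows. We remove it by using sums of $k$-ary functions. Benjamini et al. (1999) and Mossel and Neeman (2016) obtain correlation with a halfspace, in the latter case after a random restriction, from an assumption of noise stability. Peres (2004) and OpenAI (2026) bound the sensitivity of functions already known to be linear or polynomial threshold functions. We derive both the stability and the polynomials from forbidden patterns.

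Section 2.1 gives the definitions. Sections 2.2 and 2.3 show that our targets are close to polynomials whose degree depends on the accuracy. Section 2.4 brings the degree down to $k$, and Section 2.5 shows that the restrictions in the theorem are needed.

## 2. Learnability of Functions without Large XORs

### 2.1 Complexity Measure

Let $X=A_1\times\cdots\times A_n$. A nominal function is a map $f:X\to\{-1,1\}$. Given examples $x^0,x^1,\dots$, a colouring $c:[n]\to[t]$, and a vector $z$ of $t$ indices, let $x[z]$ be the example whose $i$th attribute is taken from $x^{z_{c(i)}}$.

**Definition 1** *A nominal function $f$ contains $g:\{0,1\}^t\to\{-1,1\}$ if $g(y)=f(x[y])$ for some $x^0,x^1$ and $c$. The XOR order of $f$ is the largest $m$ for which $f$ contains the $m$-XOR $(-1)^{y_1+\dots+y_m}$, and is $0$ if $f$ is constant.*

Thus each attribute is either fixed or controlled by one variable of $g$. Containment is transitive. Definition 1 covers both the XORs and the diagonal 2-XORs of Zhang and Ling.

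We call $f$ *monotone* if the sets $A_i$ can be linearly ordered so that $f$ is nondecreasing. A monotone function never has a 2-XOR on two single attributes, however complicated it is. This is why groups are needed.

**Definition 2** *A real function on $X$ has degree at most $k$ if it is a sum of functions of at most $k$ attributes each. Its sign is a $k$-classifier. A vote of classifiers $h_1,\dots,h_R$ is a function $\operatorname{sign}(\sum_r w_rh_r)$ with real weights.*

By (1), an ANB with at most $k-1$ parents is a $k$-classifier. Conversely, let $p=\sum_Sp_S(x_S)$ with $|S|\le k$. Give each $S$ its own copy of its attributes, joined by a complete acyclic graph. Let this copy have distribution proportional to $e^{p_S}$ in the positive class, and uniform in the negative class. With a suitable prior, the resulting ANB has log-odds $p$. For $k=1$ no attribute needs to be repeated, so the 1-classifiers are exactly the Naive Bayes classifiers (Jaeger, 2003).

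For $g$ on $\{0,1\}^t$, let $\mathrm{Inf}_i(g)$ be the probability that flipping variable $i$ of a uniform input changes $g$. Let $\iota(g)$ be the mean of these $t$ influences. The function $g$ is *symmetric* if it depends only on the number of ones.

**Definition 3** *A profile is a sequence $s=(s_M)_{M\ge1}$ tending to zero. A nominal function obeys $s$ if every symmetric function $g$ of $M$ variables that it contains has $\iota(g)\le s_M$.*

If a symmetric function changes sign at most $k$ times as the number of ones increases, then

$$\iota(g)\le k\,2^{-(M-1)}\max_j\binom{M-1}{j}\le k/\sqrt M.\tag{2}$$

Every symmetric function contained in a $k$-classifier has at most $k$ sign changes. Indeed, add a small constant so that the polynomial never vanishes, and average it over inputs of equal weight. The result is a univariate polynomial of degree at most $k$ with the same signs (Minsky & Papert, 1969).

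Let $\mu$ be a product distribution on $X$. We discard values of probability zero, and all norms are $L^2(\mu)$ norms. We use the orthogonal decomposition $u=\sum_{S\subseteq[n]}u^{=S}$, with $u^{\le d}$ and $u^{>d}$ denoting the sums over $|S|\le d$ and $|S|>d$. The following facts are standard (O'Donnell, 2014, Chapter 8).

- The operator $E_V$, which averages out the attributes in $V$, keeps exactly the terms with $S\cap V=\emptyset$.
- The operator $T_\rho$, which averages over resampling each attribute with probability $1-\rho$, multiplies $u^{=S}$ by $\rho^{|S|}$.
- If $x^{(i)}$ is $x$ with attribute $i$ resampled, then
$$\mathcal E(u):=\tfrac12\sum_i\mathbb E\big(u(x)-u(x^{(i)})\big)^2=\sum_S|S|\,\|u^{=S}\|^2.$$

A *family* is a collection of functions, each with its own domain and product distribution. It is *stable* if $\|f^{>d}\|\to0$ as $d\to\infty$, uniformly over its members.

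### 2.2 Stability of Monotone Functions

Fix $k\ge1$ and put $m=k+1$. Take a colouring $c:[n]\to[m]$ and independent examples $x^0,\dots,x^{N-1}$ from $\mu$. The examples $x[z]$, for $z\in\{0,\dots,N-1\}^m$, form a grid, and each has distribution $\mu$. Its corner is $x[0]=x^0$, which we also call $x$. Let $Z$ be the set of nonzero indices $z$.

**Lemma 1** *Let $H$ denote entropy in bits.*

*(a) For every finite-valued function $Y$ on $X$, the value $Y(x)$ can be predicted from $(Y(x[z]))_{z\in Z}$ with error probability at most $N^{-m}H\big((Y(x[z]))_z\big)$.*

*(b) There is a sequence $\kappa_N\to0$, depending only on $k$, such that $H\big((g(x[z]))_z\big)\le\kappa_NN^m$ whenever $g$ has XOR order at most $k$.*

**Proof:** (a) The colour classes are independent, so the law of the grid is unchanged by permuting the indices in any one direction. All entries therefore have the same entropy conditional on the others. By the chain rule, this is at most $N^{-m}$ times the total entropy. Predict the conditionally most likely value. Its error is at most the conditional entropy, since every distribution satisfies $1-p_{\max}\le\log_2(1/p_{\max})\le H$.

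(b) A *box* is a product of $m$ two-element sets of indices. The array $(g(x[z]))_z$ belongs to the set of arrays that are an XOR on no box. This set shatters no box. By Erdős (1964), for each $\alpha>0$ and all large $N$, every set of at least $\alpha N^m$ indices includes a box. By the Sauer–Shelah lemma, the number of arrays is then at most $\sum_{j\le\alpha N^m}\binom{N^m}{j}$. As $\alpha$ is arbitrary, this number is $2^{o(N^m)}$. □

The count in (b) is the higher-arity Sauer–Shelah argument of Chernikov et al. (2019).

**Theorem 1** *The monotone functions of XOR order at most $k$, under all product distributions, form a stable family.*

**Proof:** For each colouring $c$, Lemma 1 gives a predictor $\Psi_c:\{-1,1\}^Z\to\{-1,1\}$ of $f(x)$ with error at most $\kappa_N$. Define

$$D(x)=\mathbb E\,\Psi_c\big((f(x[z]))_{z\in Z}\big),$$

where the expectation is over a uniform colouring and over $x^1,\dots,x^{N-1}$. Jensen's inequality gives $\|f-D\|^2\le4\kappa_N$.

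For $z\in Z$, let $\rho_z\le1-1/m$ be the fraction of its entries that are zero. Under the same expectation, $\mathbb Ef(x[z])=T_{\rho_z}f(x)$.

Suppose that $x$ and $x'$ differ in one attribute, say $x\le x'$. Build their grids with the same colouring and the same other examples. By monotonicity, each difference $f(x'[z])-f(x[z])$ is $0$ or $2$. The predictor changes by at most $2$, and only if one of these differences is nonzero. Taking expectations,

$$|D(x')-D(x)|\le\sum_{z\in Z}\big(T_{\rho_z}f(x')-T_{\rho_z}f(x)\big).$$

Now $\mathcal E(T_{\rho_z}f)\le\max_j je^{-2j/m}\le m$. Minkowski's inequality therefore gives $\mathcal E(D)^{1/2}\le N^m\sqrt m$. Hence

$$\|f^{>d}\|\le\|f-D\|+\|D^{>d}\|\le2\sqrt{\kappa_N}+N^m\sqrt{m/d}.$$

Choose $N$ large, and then $d$ large. □

The proof works with any function of $m$ variables in place of the XOR. So every Boolean function is contained in some member of any monotone family that is not stable.

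### 2.3 Stability of General Functions

We show that a function obeying a profile has small mean influence. The idea is to turn a function $g$ of large mean influence into a function $g'$, still of large mean influence, such that $g$ contains $g'(y_1\oplus z_1,\dots,y_r\oplus z_r)$. Any XOR in $g'$ then gives one twice as large in $g$.

For a set $I$ of variables, view $g$ as a matrix with rows indexed by assignments to $I$ and columns indexed by assignments to the rest. Let $\mathrm{dist}_L(g,I)$ be its least mean squared distance from a real matrix with at most $L$ distinct rows.

**Lemma 2** *For every profile $s$ and $\varepsilon\in(0,1)$ there is $\beta\in(0,1)$ with the following property. For every $L$ there are $a<t$ such that every $g$ on $t$ variables that obeys $s$ satisfies*

$$\mathbb E_I\,\mathrm{dist}_L(g,I)\ge\beta\,(\iota(g)-\varepsilon),$$

*where $I$ is a uniform set of $a$ variables.*

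**Proof:** It suffices to prove the lower bound $\beta$ when $\iota(g)\ge\varepsilon$. In that case $W=\{i:\mathrm{Inf}_i(g)\ge\varepsilon/2\}$ has at least $\varepsilon t/2$ elements. Choose $M\ge2$ with $s_M\le\varepsilon/8$, and $\eta>0$ with $3\eta M^22^M\le\varepsilon/8$. Let $\sigma(i,j)$ be the probability that exchanging variables $i$ and $j$ changes $g$.

We claim that each $i$ has fewer than $M$ other variables $j\in W$ with $\sigma(i,j)\le\eta$. Otherwise take $M$ of them. Since $(j\,l)=(i\,j)(i\,l)(i\,j)$, any two satisfy $\sigma(j,l)\le3\eta$. Fix all variables except these $M$ at random. By a union bound, the resulting function fails to be symmetric with probability at most $3\eta M^22^M\le\varepsilon/8$. Its expected mean influence is thus at most $\varepsilon/4$. But this expectation is the mean of $M$ influences from $W$, which is at least $\varepsilon/2$. This proves the claim.

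For distinct $i,j\in I$ and a row $u$ with $u_i=u_j=0$, let $\Delta_{ij}(u)$ be the fraction of columns in which rows $u+e_i$ and $u+e_j$ differ. Let $\phi_{ij}$, a function of the other $t-2$ variables, indicate that $g$ differs at $(y_i,y_j)=(1,0)$ and $(0,1)$. Its mean is $2\sigma(i,j)$, and $\Delta_{ij}$ is its conditional expectation given the variables in $I\setminus\{i,j\}$. Given $i,j\in I$, any nonempty set of other variables lies in $I$ with probability at most $a/t$. By orthogonality, the expected variance of $\Delta_{ij}$ is at most $a/t$. Therefore

$$\mathbb E_I\sum_{i,j,u}\big(\Delta_{ij}(u)-2\sigma(i,j)\big)^2\le a^32^a/t.\tag{3}$$

Choose $a$ large in terms of $L$ and $\varepsilon$, and then $t$ large. With probability at least $1/2$, all of the following hold.

- $|I\cap W|\ge8L$. This size has mean at least $\varepsilon a/2$ and variance at most $a$.
- $\sigma(i,j)>\eta$ for all distinct $i,j\in I\cap W$. By the claim, the expected number of exceptions is at most $Ma^2/t$.
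- $|\Delta_{ij}(u)-2\sigma(i,j)|\le\eta$ for all $i,j,u$. This follows from (3).

Fix such an $I$. For every $u$, the rows $u+e_i$ with $i\in I\cap W$ and $u_i=0$ have pairwise mean squared distance at least $4\eta$.

Take any matrix with at most $L$ distinct rows. Call a row of $g$ *close* if its mean squared distance from the corresponding row of this matrix is less than $\eta$. By the triangle inequality, for each $u$ at most $L$ of the rows $u+e_i$ above are close. Summing over $u$ gives

$$\sum_{w\text{ close}}|\{i\in I\cap W:w_i=1\}|\le L2^a.$$

At least half of all rows have $4L$ or more ones in $I\cap W$, and at most $2^a/4$ of these are close. So at least a quarter of all rows are not close, and $\mathrm{dist}_L(g,I)\ge\eta/4$. Take $\beta=\eta/8$. □

**Lemma 3** *For every $Q$ and $\theta>0$ there is $L$ such that the rows and the columns of any matrix $F$ with at most $Q$ values can each be partitioned into at most $L$ parts, with the following property. Let $P$ be the value at a uniform entry, and $P'$ the value at a second entry drawn uniformly and independently from the same cell. With probability at least $1-\theta$, there are rows $u_0,u_1$ and columns $v_0,v_1$, not necessarily distinct, with*

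$$F(u_0,v_0)=F(u_1,v_1)=P,\qquad F(u_0,v_1)=F(u_1,v_0)=P'.\tag{4}$$

**Proof:** Let $1_p$ indicate the value $p$, and let $w_p$ be its average on cells. The weak regularity lemma (Frieze & Kannan, 1999) gives partitions, of size bounded in terms of $Q$ and $\gamma$, such that

$$|\mathbb E\,(1_p-w_p)(u,v)\,\varphi(u)\psi(v)|\le\gamma$$

for all $p$ and all $[0,1]$-valued $\varphi,\psi$. To treat all values together, take a common refinement, which at most doubles the error.

Suppose that (4) has no solution for the pair $p,p'$. Then $1_p(u_0,v_0)1_p(u_1,v_1)1_{p'}(u_0,v_1)1_{p'}(u_1,v_1-v_1+v_0)$, the indicator of (4), vanishes identically. Replacing its four factors by their cell averages, one at a time, changes its mean by at most $4\gamma$. Two applications of Cauchy–Schwarz show that the new mean is at least $(\mathbb E\min(w_p,w_{p'}))^4$. Thus

$$\Pr(P=p,\,P'=p')=\mathbb E\,w_pw_{p'}\le(4\gamma)^{1/4}.$$

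Choose $\gamma$ with $Q^2(4\gamma)^{1/4}\le\theta$. □

**Theorem 2** *For every profile $s$ and $\varepsilon\in(0,1)$ there is $t$ such that every Boolean function of at least $t$ variables that obeys $s$ has mean influence less than $\varepsilon$. The nominal functions that obey $s$, under all product distributions, form a stable family.*

**Proof:** We prove the following by induction on $\ell$. For every $\varepsilon$ there is $t$ such that any $g$ on $t$ variables that obeys $s$ and has $\iota(g)\ge\varepsilon$ contains an $\ell$-XOR. The case $\ell=1$ holds because $g$ is not constant.

*Parameters.* Let $\ell\ge2$. Take $\beta$ from Lemma 2 for $s$ and $\varepsilon/2$. Let $r$ be the number of variables given by induction for $\lceil\ell/2\rceil$ and $\beta\varepsilon/8$. Put $\theta=\beta\varepsilon/(16r)$. For $j=r,r-1,\dots,1$ in turn, do the following.

- Let $Q_j$ be the number of Boolean functions of $j-1+t_{j+1}+\dots+t_r$ variables.
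- Take $L_j$ from Lemma 3 for $Q_j$ and $\theta$.
- Take $a_j,t_j$ from Lemma 2 for $L_j$.

Put $t=\sum_jt_j$.

*Construction.* Partition the variables of $g_0=g$ at random into blocks $G_1,\dots,G_r$ of sizes $t_1,\dots,t_r$. Step $j$ replaces $G_j$ by one new variable $w_j$.

Choose a uniform set $I\subset G_j$ of size $a_j$. For assignments $u$ to $I$ and $v$ to $G_j\setminus I$, let $F(u,v)$ be the function that $g_{j-1}$ induces on its remaining variables. This matrix has at most $Q_j$ values. Draw $P,P'$ as in Lemma 3, and replace $P'$ by $P$ if (4) has no solution. Let $g_j$ equal $P$ when $w_j=0$ and $P'$ when $w_j=1$.

By (4), substituting $y_j\oplus z_j$ for $w_j$ in $g_j$ has the same effect as substituting $u_{y_j},v_{z_j}$ for $G_j$ in $g_{j-1}$. Consequently $g$ contains every $g_j$, and it also contains

$$g_r(y_1\oplus z_1,\dots,y_r\oplus z_r).\tag{5}$$

*Influences.* Before the possible replacement, both $P$ and $P'$ are values at uniform entries. So step $j$ lowers the expected influence of each remaining variable by at most $\theta$.

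Now fix an assignment $b$ to the remaining variables. Before the replacement, $\Pr(P(b)\ne P'(b))$ is half the mean squared distance from the matrix $g_{j-1}(\cdot,\cdot,b)$ to its matrix of cell averages. The latter has at most $L_j$ distinct rows. Applying Lemma 2 and averaging over $b$, we obtain, conditionally on the earlier steps,

$$\mathbb E\,\mathrm{Inf}_{w_j}(g_j)\ge\frac\beta2\Big(\frac1{t_j}\sum_{i\in G_j}\mathrm{Inf}_i(g_{j-1})-\frac\varepsilon2\Big)-\theta.$$

Initially, the expected mean influence on each block is at least $\varepsilon$. Adding up the losses gives

$$\mathbb E\,\iota(g_r)\ge\frac\beta2\Big(\frac\varepsilon2-r\theta\Big)-r\theta\ge\frac{\beta\varepsilon}8.$$

By induction, some outcome $g_r$ contains an $\lceil\ell/2\rceil$-XOR. In (5), each variable of that XOR can be replaced by the XOR of two new variables. So $g$ contains an $\ell$-XOR, which completes the induction.

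*Conclusion.* Choose $\ell$ with $s_\ell<1$. No function obeying $s$ contains the $\ell$-XOR, whose mean influence is $1$. This proves the first assertion for exactly $t$ variables. For more variables, restrict at random to $t$ of them, which preserves mean influence in expectation.

Finally, let $f$ obey $s$. Following Peres (2004), draw $x^0,x^1$ independently from $\mu$, draw $c:[n]\to[t]$ uniformly, and put $g(y)=f(x[y])$. Flipping one variable of $y$ resamples each attribute independently with probability $1/t$. Therefore

$$\varepsilon\ge\mathbb E\,\iota(g)=\tfrac12\sum_S\big(1-(1-1/t)^{|S|}\big)\|f^{=S}\|^2\ge\tfrac14\|f^{>t}\|^2.\qquad\square$$

### 2.4 Lower Bound for Augmented Naive Bayes

Stability gives an approximating polynomial whose degree grows with the accuracy. We now express that polynomial through boundedly many polynomials of degree $k$. Recall that $m=k+1$.

**Definition 4** *A family $\mathcal U$ of real functions is admissible if, for every $\eta>0$, there is $K$ such that each $u\in\mathcal U$ is within $\eta$ in norm of a sum $\sum_ja_jg_j$, where each $g_j$ has XOR order at most $k$ and the weight $\sum_j|a_j|$ is at most $K$.*

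**Definition 5** *A family $\mathcal U$ is structured if, for every $\varepsilon>0$, there is $R$ such that each $u\in\mathcal U$ satisfies*

$$\Pr\big(|u-\Phi(p_1,\dots,p_R)|>\varepsilon\big)\le\varepsilon$$

*for some $p_1,\dots,p_R$ of degree at most $k$ and norm at most $R$, and some $R$-Lipschitz function $\Phi:\mathbb R^R\to[-R,R]$.*

We need three facts. A restriction, obtained by fixing some attributes, is regarded as a function on the original domain.

**(F1)** A convex combination of functions of norm at most $B$ is within $B/\sqrt J$ of an average of $J$ of them. This follows by sampling independently, and is Maurey's argument (Pisier, 1981). So the number of terms in Definition 4 can also be bounded.

**(F2)** Admissible families have bounded norms. They remain admissible under linear combinations of bounded weight and under the operators $E_V$. For the latter, $E_V$ is a contraction, $E_Vg$ is an average of restrictions of $g$, and restriction does not increase XOR order.

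**(F3)** For an admissible $\mathcal U$ and $\theta>0$, there is an admissible $\mathcal U'$ with the following property. If $u\in\mathcal U$ and any given set of attributes is fixed at random according to $\mu$, then the restriction lies in $\mathcal U'$ with probability at least $1-\theta$.

To prove (F3), choose sums $w_j$ of weight at most $K_j$ with $\|u-w_j\|\le4^{-j}$, where $K_j$ does not depend on $u$. For a random fixing $b$, the quantity $\sum_{j\ge1}4^j\|(u-w_j)|_b\|^2$ has mean at most $1$. So it is at most $1/\theta$ with probability at least $1-\theta$. Let $\mathcal U'$ consist of the functions that, for every $j$, are within $2^{-j}/\sqrt\theta$ of a sum of weight at most $K_j$.

The next lemma recovers a function from its own restrictions. That idea comes from Chernikov and Towsner (2020). We give an entropy proof of the form we need.

**Lemma 4** *Let $\mathcal U$ be admissible and $\eta,\gamma\in(0,1)$. There are $N$ and $B$ such that each $u\in\mathcal U$ has a lattice $\Lambda=\tau+\eta\mathbb Z$ and a rounding map $\pi:\mathbb R\to\Lambda\cap[-B,B]$, constant between consecutive lattice points, with these properties:*

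*(a) $\Pr(|u-\pi(u)|>\eta)\le\gamma$;*

*(b) $\Pr(\operatorname{dist}(u,\Lambda)\le\delta)\le3\sqrt{\delta/\eta}$ for every $\delta>0$;*

*(c) for every colouring $c:[n]\to[m]$, some function $\Psi$ of $(\pi(u(x[z])))_{z\in Z}$, with values in $[-B,B]$, equals $\pi(u(x))$ with probability at least $1-\gamma$.*

**Proof:** For $\tau$ uniform in $[0,\eta)$, the mean of $(\operatorname{dist}(u(x),\Lambda)/\eta)^{-1/2}$ is $2\sqrt2$. Fix $\tau$ for which its mean over $x$ is at most $3$. Markov's inequality gives (b).

Let $\pi$ clip its argument to $[-B+1,B-1]$ and then round down to $\Lambda$. Since the norms are bounded, a single $B$ gives (a) throughout $\mathcal U$. The map $\pi$ takes at most $Q=2B/\eta+1$ values.

Let $\theta\in(0,1/2)$. For any $w$ and $\delta$, property (b) gives

$$\Pr(\pi(u)\ne\pi(w))\le3\sqrt{\delta/\eta}+\|u-w\|^2/\delta^2.$$

By (F1), we can make this at most $\theta$ with $w$ a linear combination of $J$ functions of XOR order at most $k$. Here $J$ depends only on $\mathcal U,\eta,\theta$.

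By Lemma 1(b), the grid values of $\pi(w)$ have entropy at most $J\kappa_NN^m$. Apply Fano's inequality at each grid point, writing $h$ for binary entropy. The grid values of $\pi(u)$ then have entropy at most

$$N^m\big(J\kappa_N+h(\theta)+\theta\log_2Q\big).$$

Choose $\theta$ small and then $N$ large, so that the bracket is at most $\gamma$. Lemma 1(a) gives (c). □

**Theorem 3** *For every $d$, an admissible family of functions of degree at most $d$ is structured.*

**Proof:** We use induction on $d$. If $d\le k$, take $p_1=u$ and let $\Phi$ clip it to a large interval.

Let $d\ge m$, and let $\mathcal U$ be the family. For a colouring $c$ with classes $V_1,\dots,V_m$, put

$$u_c=\prod_{j=1}^m(\mathrm{Id}-E_{V_j})\,u=\sum_{S:\,c(S)=[m]}u^{=S}.\tag{6}$$

By (F2), the family $\mathcal V$ of all $u_c$ is admissible. We first show that it is structured.

Given $\varepsilon\in(0,1)$, apply Lemma 4 to $\mathcal V$ with $\eta=\varepsilon$ and $\gamma=\varepsilon/5$. Take $v=u_c$, and use the same colouring $c$ for its grid. Once $x^1,\dots,x^{N-1}$ are fixed, $v_z(x)=v(x[z])$ is a restriction of $v$. For $z\in Z$, this restriction fixes a whole colour class. Every set $S$ in (6) meets that class, so $v_z$ has degree at most $d-1$.

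Apply (F3) with $\theta=\gamma/N^m$, and keep only the members of degree at most $d-1$. We obtain an admissible family $\mathcal V'$ that includes all the $v_z$ with probability at least $1-\gamma$. By induction, $\mathcal V'$ is structured. Choose $\delta>0$ with

$$N^m\delta\le\gamma,\qquad 3N^m\sqrt{2\delta/\eta}\le\gamma.$$

If $v_z\in\mathcal V'$, let $\tilde v_z$ be its approximation from Definition 5 at accuracy $\delta$. Otherwise put $\tilde v_z=0$.

Consider the vectors in $\mathbb R^Z$ whose entries are all at distance at least $\delta$ from $\Lambda$. Two such vectors with different roundings are at least $2\delta$ apart. So $\Psi\circ\pi$ is $(B/\delta)$-Lipschitz on this set. Extend it to a function $\tilde\Psi:\mathbb R^Z\to[-B,B]$ with the same Lipschitz constant.

Each of the following fails with probability at most $\gamma$ over the grid:

1. All the $v_z$ lie in $\mathcal V'$.
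2. Those that do satisfy $|v_z(x)-\tilde v_z(x)|\le\delta$.
3. All the values $v_z(x)$ are more than $2\delta$ from $\Lambda$.
4. The prediction in Lemma 4(c) is correct.
5. $|v(x)-\pi(v(x))|\le\varepsilon$.

When all five hold, $\tilde\Psi((\tilde v_z(x))_z)=\pi(v(x))$, which is within $\varepsilon$ of $v(x)$. Fix $x^1,\dots,x^{N-1}$ so that this fails with probability at most $\varepsilon$ over $x$. The composition has the form required by Definition 5, with bounds independent of $v$. Hence $\mathcal V$ is structured.

Now average (6) over a uniform colouring. The term $u^{=S}$ is multiplied by the probability $\lambda_{|S|}$ that $S$ receives all $m$ colours. Since $d\ge m$, we have $\lambda_d>0$, and

$$u=\lambda_d^{-1}\,\mathbb E_cu_c+u',$$

where $u'$ has degree at most $d-1$. The functions $u'$ form an admissible family by (F2), and so a structured one by induction. By (F1), $\mathbb E_cu_c$ is approximated to any given accuracy by an average of boundedly many members of $\mathcal V$. Adding sufficiently accurate approximations of these members and of $u'$ shows that $\mathcal U$ is structured. □

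We can now prove the main result.

**Theorem 4** *For every $k\ge1$, $\varepsilon\in(0,1)$ and profile $s$ there is $R$ with the following property. Let $f$ be a nominal function of XOR order at most $k$ that is monotone or obeys $s$. For every product distribution, some vote of at most $R$ $k$-classifiers disagrees with $f$ with probability at most $\varepsilon$. In the monotone case, $R$ depends only on $k$ and $\varepsilon$.*

**Proof:** By Theorem 1 or Theorem 2, there is one $d$ with $\|f^{>d}\|^2\le\varepsilon/64$ for all the functions and distributions in question. Then $|f-f^{\le d}|\le1/4$ except with probability $\varepsilon/4$.

We check that the functions $f^{\le d}$ form an admissible family. Given $\eta$, choose a polynomial $\sum_jb_jt^j$ that is within $\eta$ of $1$ on $[2^{-d},1]$ and within $\eta$ of $0$ on $[0,2^{-d-1}]$. By orthogonality,

$$\Big\|f^{\le d}-\sum_jb_jT_{2^{-j}}f\Big\|\le\eta.$$

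Each $T_\rho f$ is an average of restrictions of $f$, and $\sum_j|b_j|$ depends only on $d$ and $\eta$. This proves admissibility.

By Theorem 3, $|f-\Phi(p)|\le1/2$ except with probability $\varepsilon/2$, where $p=(p_1,\dots,p_{R_0})$ and $\Phi$ are as in Definition 5 with a uniform bound $R_0$. By Chebyshev's inequality, $p$ lies in a fixed cube except with probability $\varepsilon/2$.

On that cube, the exponentials $e^{\langle a,t\rangle}$ span a dense subspace of the continuous functions, by the Stone–Weierstrass theorem. Each exponential is a uniform limit of linear combinations of functions $\operatorname{sign}(\langle a,t\rangle+b)$. The possible $\Phi$ form a compact set, by the Arzelà–Ascoli theorem. So there is one $R$ such that each $\Phi$ is uniformly within $1/4$ of a combination of at most $R$ such signs.

Substitute $t=p(x)$. Each sign becomes a $k$-classifier, and their combination is within $3/4$ of $f$ except with probability $\varepsilon$. Its sign is the required vote. □

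The first consequence is a converse to Minsky–Papert symmetrization. Every $k$-classifier satisfies its hypothesis, and monotonicity is not assumed.

**Corollary 1** *Suppose that every symmetric function contained in $f$ has at most $k$ sign changes. Under every product distribution, $f$ is within error $\varepsilon$ of a vote of $R(k,\varepsilon)$ $k$-classifiers.*

**Proof:** The $(k+1)$-XOR has $k+1$ sign changes, so $f$ has XOR order at most $k$. By (2), it obeys $s_M=k/\sqrt M$. □

**Corollary 2** *Under every product distribution, a nominal function that contains no 2-XOR is within error $\varepsilon$ of a vote of $R(\varepsilon)$ Naive Bayes classifiers on the original attributes.*

**Proof:** If two values of one attribute gave pointwise incomparable restrictions, two settings of the other attributes would exhibit a 2-XOR. So the restrictions form a chain for each attribute, and the function is monotone. □

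**Corollary 3** *Suppose that each attribute has at most $q$ values, that examples come from a product distribution, and that labels have an arbitrary conditional distribution. There is $C=C(k,\varepsilon,s)$ such that $C(nq)^k$ examples suffice to find, with probability at least $0.9$, a classifier whose error is at most $\varepsilon$ more than that of the best function covered by Theorem 4.*

**Proof:** Take $R$ from Theorem 4 at accuracy $\varepsilon/2$. Its votes are threshold networks with $R+1$ units and $O(R(nq)^k)$ weights. They have VC dimension $O(R(nq)^k\log(R+1))$ (Baum & Haussler, 1989). Minimize the empirical error over these votes and apply uniform convergence. □

The exponent here does not depend on the accuracy or on the label noise.

### 2.5 Limits of the Lower Bound

**Theorem 5**

*(a) The degree $k$ in Theorem 4 cannot be lowered, and neither can the exponent of $n$ in Corollary 3. For $k\ge2$, the voters cannot be replaced by ANBs without copies and with any fixed number of parents.*

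*(b) Let a class be closed under containment. Suppose that for every $\varepsilon$ there are $K,R$ such that each of its Boolean members is within $\varepsilon$ of a vote of $R$ $K$-classifiers, under the uniform distribution. Then the class obeys a common profile. Bounded XOR order alone does not ensure such approximations.*

*(c) For all $K,R$, some function with no 2-XOR has distance at least $1/3$ from every vote of $R$ $K$-classifiers, under some distribution. So Theorem 4 fails for arbitrary distributions, and for $\varepsilon=0$.*

**Proof:** By the Sauer–Shelah lemma, signs of functions from a $D$-dimensional space give at most $(P+1)^D$ labellings of $P$ points. Votes of $R$ of them give at most $(P+1)^{R(D+1)}$. If a class gives $2^{o(P)}$ labellings, a random labelling differs from all of them on at least $P/3$ points, with probability tending to one.

(a) Let each attribute be binary and equal to $1$ with probability $1/n$. For a collection $G$ of $k$-sets, put

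$$f_G(x)=\operatorname{sign}\Big(\sum_{S\in G}\prod_{i\in S}x_i-\tfrac12\Big).$$

This is a monotone $k$-classifier, so its XOR order is at most $k$. Its labels on the $P=\binom nk$ examples of weight $k$ are arbitrary. These examples are equally likely, and their total probability tends to $1/(e\,k!)$.

Bounded votes of $(k-1)$-classifiers give $2^{O(n^{k-1}\log n)}=2^{o(P)}$ labellings of them. For large $n$, some $f_G$ is therefore at distance at least $1/(9\,k!)$ from all these votes.

ANBs with boundedly many parents have $n^{O(n)}$ structures, each with log-odds in a space of dimension $O(n)$. Their bounded votes give $2^{O(n\log n)}$ labellings, which is $2^{o(P)}$ for $k\ge2$.

Finally, a learner with fewer than $P/2$ examples has not seen half of these labels. For random $G$, its expected error is at least a constant depending only on $k$.

(b) Every $K$-classifier obeys the profile $K/\sqrt M$. By Theorem 2, its mean influence tends uniformly to zero as the number of variables grows. The mean influence of a vote is at most the sum of those of its voters. Changing a function on a fraction $\varepsilon$ of inputs changes its mean influence by at most $2\varepsilon$. So the largest mean influence of an $M$-variable member of the class tends to zero, and this is the required profile.

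For the last assertion, let $f(x)=1$ exactly when $\sum_ix_i\equiv0\pmod3$. Consider a function of three variables that is contained in $f$ and depends on all three. After negating some variables, it is positive exactly on the weights $\{0,3\}$, or $\{1\}$, or $\{2\}$. None of these is an XOR, so $f$ has XOR order at most $2$. But $f$ is symmetric and $\iota(f)\to2/3$.

(c) For $b\in\{0,1\}^r$, let $x(b)$ have one attribute $(b_i,b_j)$ for each pair $i<j$. An example has this form exactly when all copies of each bit agree. Let $\ell_1,\ell_2,\dots$ be the differences between copies of the same bit. Then $\ell=\sum_j3^j\ell_j$ has degree one and vanishes exactly on the examples $x(b)$. Let $f=\operatorname{sign}\ell$ elsewhere, and label the $x(b)$ arbitrarily.

Suppose that $x[00],x[01],x[10],x[11]$ form a 2-XOR. We have

$$\ell(x[00])+\ell(x[11])=\ell(x[01])+\ell(x[10]).$$

The terms on the left are nonnegative and those on the right are nonpositive, so all four vanish. Thus $x[10]$ differs from $x[00]$ in all copies of some bit $i$, and $x[01]$ differs from it in all copies of some bit $j$. An attribute holding both $i$ and $j$ would be controlled by both variables, which is impossible. So $f$ contains no 2-XOR.

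Use the uniform distribution on the $P=2^r$ examples $x(b)$. For fixed $K$ and $R$, the votes give only $2^{r^{O(1)}}$ labellings of them. The claim follows for large $r$. □

## 3. Conclusions

A $(k+1)$-XOR prevents representation by an ANB with $k-1$ parents. We showed that for monotone functions, grouped $(k+1)$-XORs are the only obstruction to approximation, under product distributions, by a bounded vote of such networks on copies of the attributes. For general functions, rapidly alternating symmetric functions are the only additional obstruction. The degree $k$ is optimal, and so is the exponent $k$ in the resulting sample bound.

Our bound on $R$ is very large, and we do not know its true growth. Corollary 3 bounds the number of examples but not the running time. It remains open whether a suitable vote can be found in time $C(k,\varepsilon,s)\,(nq)^{O(k)}$.
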